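# Prescribing the Mean Queue Length of a Stable Priority Network as a Function of Its Arrival Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye showed that admitting more jobs can stabilize an unstable priority network, and asked whether performance can also improve continuously within the stable regime. For each $d$, we construct one Markovian network with preemptive priorities and adjustable arrival rates $(\alpha,\theta)\in[0,1]^d\times[0,1]$ that is stable for all these rates. Every lower semicontinuous function of $\alpha$ lying above a fixed constant is, for a suitable $\theta$, exactly its stationary mean total queue length. Lower semicontinuity is also necessary. A similar result holds on a certain interval when all arrival rates vary in proportion.

## 1 Introduction

Admission control rests on the expectation that a network is less congested when it accepts less work. This is true for Jackson networks, but monotonicity can fail in more complex systems. Cohen and Kelly (1990) gave an example for routing. Dumas (1997) and Dai, Hasenbein and Vande Vate (1999) gave examples for service rates.

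For arrival rates, Ye (2006) exhibited a priority network that is stable at one arrival vector and transient at a smaller one. His theorem compares a finite mean queue length with an infinite one. He asked whether the paradox is only a jump between these two regimes, and reported simulations suggesting that it is not. In the opposite direction, Leahu and Mandjes (2016) state a monotonicity theorem in the arrival rates for a broad class of Markovian networks. Ye's example and ours show that such a conclusion cannot hold for all preemptive priority networks.

We determine which performance curves are possible above a fixed level. In one network, which stays stable throughout, the mean queue length can be made equal to any lower semicontinuous function of the controlled arrival rates that lies above this level. In particular, it can decrease linearly with any slope.

The proof makes the network perform a computation. The closest precedent is Gamarnik and Katz (2009), who used critical Rybko–Stolyar networks as counters to prove that stability is undecidable for deterministic networks with finite and infinite buffers. Baeumer and Kresin (2026) run a piecewise linear computation in a Hawkes process, at a growing scale that suppresses the Poisson noise. We take the storage of an infinite program in one real parameter from Siegelmann and Sontag (1994).

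Section 2 describes the network and states the results. Section 3 contains the proofs, and Section 4 concludes.

## 2 The Counter-example and Main Results

We consider open multiclass networks with Poisson arrivals, exponential service times, Markovian routing, infinite buffers and non-idling preemptive static priorities. Let $Q(t)$ be the queue length vector, and let $|q|$ be the number of jobs in state $q$. The network is *stable* if the empty state is reached from every state in finite mean time. It then has a unique stationary law $\pi$, and the performance index is
$$\bar Q=\sum_q|q|\,\pi(q)\in[0,\infty].$$
This is also $\lim_{t\to\infty}\mathsf E|Q(t)|$ for an initially empty network.

Our network consists of a finite set $\mathcal U$ of *units*. Each unit has two stations, a *gate* and a *regulator*. Given weights $a_{ij}\ge0$ with $a_{ii}=0$, slacks $\epsilon_i>0$, and rates $\nu,\nu_i\ge0$ and $\lambda>\max_i\sum_ja_{ij}$, put
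$$r=\lambda+\nu+1,\qquad \mu_i=\lambda\Big(1+\sum_ja_{ij}\Big)+\nu_i+\epsilon_i. \tag{1}$$
There are two kinds of jobs.

- Type $i$ jobs arrive at rate $\lambda$. They are served at gate $i$ at rate $\mu_i$ and then at regulator $i$ at rate $r$, with the lowest priority at both. Each then picks $k\in\mathcal U$ uniformly. If $a_{ki}>0$, it visits gate $k$ with mean service time $|\mathcal U|a_{ki}/\mu_k$. It then leaves.
- Background jobs arrive at gate $i$ at rate $\nu_i$ and at each regulator at rate $\nu$. They are served at rates $\mu_i$ and $r$, respectively, and leave.

The remaining priorities are fixed arbitrarily. The traffic intensities are $1-\epsilon_i/\mu_i$ and $1-1/r$. Two units that visit each other's gates form essentially Ye's network: that of Kumar and Seidman (1990) and Rybko and Stolyar (1992), with regulators as in Humes (1994).

**Theorem 2.1.** *For every $d\ge1$ there are a constant $\bar Q_0$ and a network with $d+1$ adjustable external arrival rates $(\alpha,\theta)\in[0,1]^d\times[0,1]$, all other parameters being fixed, with the following properties.*

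*(1) For every $(\alpha,\theta)$, all traffic intensities are less than one and the network is stable.*

*(2) A function $f:[0,1]^d\to[\bar Q_0,\infty]$ is lower semicontinuous if and only if there is a $\theta$ such that*
$$\bar Q(\alpha,\theta)=f(\alpha)\quad\text{for all }\alpha\in[0,1]^d.$$

For example, take $d=1$ and $f(\alpha)=\bar Q_0+b(1-\alpha)$ with any $b>0$. Every increase in the admission rate then lowers the mean queue length, with no change in stability. This answers Ye's question for the class of priority networks.

Ye's second example has a single input. The next theorem treats one Poisson stream split among the classes in fixed proportions. By a change of time scale, it also describes the effect of speeding up all servers together.

**Theorem 2.2.** *There are a constant $\bar Q_0$ and an interval $I=[s_1,s_2]$, $0<s_1<s_2$, with the following property. For every lower semicontinuous $f:I\to[\bar Q_0,\infty]$, some network with fixed service rates and arrival vector $s\bar\alpha$ is stable and has $\bar Q=f(s)$ for all $s\in I$. Its routing and priorities do not depend on $f$.*

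The mechanism is as follows. When the network is crowded, two units oscillate and act as a clock. In each period, the other units toss an almost fair coin and evaluate a piecewise linear map.

The backlog first *climbs*, by a factor slightly below $\sqrt2$ per period, until the first tail. The network then *reads* a program stored in $\theta$, and the factor is slightly above $\sqrt2$. A second tail makes it drain. It also drains when a *fuse*, which amplifies Poisson noise, runs out, unless the program overrides the fuse.

A period with backlog $M$ has holding cost of order $M^2$, so $\sqrt2$ is the factor at which cost and survival probability balance. A late override adds to $\bar Q$ a bump of prescribed location and order of magnitude. Infinitely many such corrections produce $f$.

## 3 Fluid Equations and Proofs of the Theorems

Constants $c,C>0$ may change from line to line. They, and the constants in $O(\cdot)$ and $\asymp$, are uniform in the adjustable parameters.

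### 3.1 Fluid equations with error terms

We drive the network by independent Poisson *primitives*. There is one for each external stream. There is also one for each class and destination, which runs during the busy time of that class. On a given time horizon, let $\operatorname{osc}(u)$ be one plus the largest absolute increment of a centered primitive over an interval of length at most $u$.

Let $G_i$ be the number of type $i$ jobs in their first stage, and $W_i$ the number in their first two stages. Let $R$ count all jobs not counted by any $W_i$. Define
$$V_i(t)=W_i(0)-W_i(t),\qquad X_i(t)=-\epsilon_it+\sum_ja_{ij}V_j(t).$$

**Lemma 3.1.** *We have*
$$G_i(t)=G_i(0)+X_i(t)+\mathcal E_i(t)+I_i(t),\qquad W_i(t)=W_i(0)-t+\mathcal E_i'(t)+I_i'(t). \tag{2}$$
*Here $I_i$ and $I_i'$ are nondecreasing, and increase only when $G_i=0$ and $W_i=G_i$, respectively. The errors $\mathcal E_i,\mathcal E_i'$ are linear combinations, with bounded coefficients, of centered primitives and of changes in the queues counted by $R$. Moreover,*
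$$R(t)\le C(R(0)-ct)^++C\sup_{u\le t}(\operatorname{osc}(u)-cu). \tag{3}$$

**Proof.** Up to errors of the stated form, regulator $j$ releases $\lambda t+V_j(t)$ jobs of type $j$. Up to such errors, $\mu_i$ times the busy time of gate $i$ is therefore
$$\lambda t+G_i(0)-G_i(t)+\nu_it+\sum_ja_{ij}(\lambda t+V_j(t)),$$
and $r$ times the busy time of regulator $i$ is $(\lambda+\nu)t+V_i(t)$. With (1), this gives (2), where $I_i,I_i'$ are multiples of the idle times.

If $P\ge0$ is the reflection at zero of a path $Y$, Skorokhod's formula states that
$$P(t)=\max\Big\{P(s)+Y(t)-Y(s),\ \sup_{s\le u\le t}(Y(t)-Y(u))\Big\}. \tag{4}$$
The background queue at a regulator has negative drift, so (4) bounds it as in (3). The type $j$ output of regulator $j$ during $[s,t]$ is at most $(\lambda+1)(t-s)+C\operatorname{osc}(t-s)$ plus that background queue at time $t$. Since $\nu_i+(\lambda+1)\sum_ja_{ij}<\mu_i$, applying (4) to the high priority workload at each gate gives (3). Q.E.D.

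We say that $F$ has *slope at most $b$, with error $e$*, on an interval if $F(t)-F(s)\le b(t-s)+O(e)$ for all $s\le t$ in it. Lower bounds and exact slopes are defined likewise.

Suppose that the errors in (2) oscillate by $O(e)$ on $[s,t]$. Both $G_i$ and the regulator content $W_i-G_i$ are reflected paths, and (4) gives
$$W_i(t)=\max\Big\{W_i(s)-(t-s),\ \sup_{s\le u\le t}(G_i(u)-(t-u))\Big\}+O(e). \tag{5}$$
We use the following consequences throughout.

- $W_i$ has slope at least $-1$, and exactly $-1$ while $W_i>G_i$.
- If $X_i$ has slope at most $b\ge0$, so do $G_i$ and $W_i$.
- If $X_i$ has slope at most $-1$, then $W_i(t)=(W_i(s)-(t-s))^++O(e)$.
- If $X_i$ has slope at least $b\ge-1$, so does $G_i$, and $W_i(t)=\max\{W_i(s)-(t-s),G_i(t)\}+O(e)$.

A *fluid solution* is a Lipschitz solution of (2) with $0\le G_i\le W_i$, zero errors and $R=0$.

### 3.2 Choice of the network

We use parameters $(\bar x,\bar p)\in[\frac14,\frac34]^{1+d}$, which will represent $(\theta,\alpha)$. Write $[\,\cdot\,]$ for coordinatewise truncation to $[0,1]$.

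**Programs.** Let $w=(x,p,y)\in[0,1]^{1+2d}$. There are three kinds of instruction:

- *load* replaces $y$ by $p$;
- a *zoom* replaces $y$ by $[2y-b]$, where $b\in\{0,\frac12,1\}^d$;
- *test* leaves $y$ unchanged.

Assign disjoint closed subintervals of $[\frac14,\frac34]$ to these finitely many instructions. When $x$ lies in one of them, let $\Pi(w)$ execute that instruction, keep $p$, and apply to $x$ the increasing affine map of the interval onto $[0,1]$. Put $v(w)=1\wedge4\operatorname{dist}_\infty(y,\partial[0,1]^d)$ for a test and $v(w)=0$ for the other instructions. Extend $\Pi$ and $v$ to continuous piecewise linear maps on the whole cube, with values in the cube and in $[0,1]$. Fix $\Lambda\ge2^6$ such that $\Pi$ is $\Lambda^{1/6}$-Lipschitz.

Every infinite sequence of instructions, with positions numbered from $0$, is executed from some $\bar x$. Sequences with a long common prefix have close values of $\bar x$.

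A load followed by $l$ zooms gives $y=[2^l(p-b)]$, where $b$ can be any point of $2^{-l-1}\mathbb Z^d\cap[0,1-2^{-l}]^d$. Subsequent tests have $v=0$ outside the *cube* $b+2^{-l}(0,1)^d$, and $v=1$ on its *core* $b+2^{-l}[\frac14,\frac34]^d$. For each $l$, the cores cover $[\frac14,\frac34]^d$, and no point lies in more than $2^d$ cubes.

**The controller.** For small $\gamma\le0.01$ and $\delta\le0.05$, to be fixed later, put
$$\varrho=\Lambda^\delta,\qquad g_0=2^{1/(2+\delta)},\qquad g_1=\sqrt{2\varrho},\qquad\beta_k=g_k-1+\gamma.$$
We require $g_0,g_1\in[1.4,1.42]$. Let $\Lambda_1=\Lambda$, $\Lambda_2=2$ and $\psi(t)=[4t-2]$.

The controller state is $z=(z_0,z_1,z_2,u_1,u_2,w)$, with coordinates in $[0,1]$. The first three coordinates indicate climbing, reading and being alive, and $u_1,u_2$ are fuses. Further inputs are $(\hat x,\hat p)\in[0,1]^{1+d}$, $\zeta\in[-\frac12,\frac12]$ and a coin $\chi\in[0,10]$. With coordinatewise minima, define
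$$\begin{aligned}
\phi&=\psi\big(\min\{z_2,\ (1-z_0)\vee(2z_0-1),\ z_0\vee\chi,\ (1-u_1)\vee v(w),\ 1-u_2\}\big),\\
\Phi_{z_0}&=\tfrac32\min\{4\phi,\psi(z_0\wedge\chi)\},\qquad
\Phi_{z_1}=\tfrac32\min\{4\phi,1-\psi(z_0\wedge\chi)\},\qquad \Phi_{z_2}=\tfrac32\phi,\\
\Phi_{u_k}&=\min\{1-\psi(z_0),\ (g_1\Lambda_ku_k+\zeta)^+\},\\
\Phi_w&=g_0\min\{\psi(z_0),(g_0\hat x,g_0\hat p,0)\}+g_1\min\{1-\psi(z_0),\Pi(w)\},\\
g(z)&=1-\gamma+\beta_0z_0+\beta_1z_1.
\end{aligned} \tag{6}$$
Every coordinate of $\Phi$ lies in $[0,\frac32]$.

**Units.** There are two groups, $\mathcal A$ and $\mathcal B$, with *clocks* $A\in\mathcal A$ and $B\in\mathcal B$. We specify the weights and slacks by
$$X_i=K(V_B-t)+Y_i\quad(i\in\mathcal A),\qquad X_i=K(V_A-t)+Y_i\quad(i\in\mathcal B),$$
where $Y_i$ is given in the table.

| Group | Unit | $Y_i$ |
|---|---|---|
| $\mathcal A$ | $A$ | $(1-\gamma)t+2\beta_0V_{E_0}+2\beta_1V_{E_1}$ |
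| $\mathcal A$ | timers $H_0,\dots,H_3$ | $h_kY_A$, with $h=(0.5,0.9,0.9,0.5)$ |
| $\mathcal A$ | a register for each coordinate $b$ of $(\bar x,\bar p)$ | $bt$ |
| $\mathcal A$ | a register for each coordinate $j$ of $z$ | $LV_{o(j)}$ |
| $\mathcal B$ | $B$ | $t$ |
| $\mathcal B$ | $E_k$, $k=0,1$ | $\frac12V_{z_k}$ |
| $\mathcal B$ | $F_k$, $k=1,2$ | $\frac34V_{H_k}+\frac14V_{S_{3-k}}$ |
| $\mathcal B$ | $T_k$, $k=1,2$ | $8V_{F_k}$ |
| $\mathcal B$ | $S_k$, $k=1,2$ | $\frac12t+2V_{T_k}$ |
| $\mathcal B$ | logic units, including the $o(j)$ | $V_{H_0}-\frac12t+\sum_jb_{ij}V_j$ |

The logic units are ordered. In the last row, $j$ ranges over $\mathcal A$, $T_1$ and earlier logic units, with $b_{ij}\ge0$ and $\sum_jb_{ij}\le1/32$.

To choose these weights, assign *values* $\varphi_j$ as follows: $1$ to $A$, $\frac12+\zeta$ to $H_3$, the coordinates of $(\hat x,\hat p,z)$ to the registers, and $\chi/10$ to $T_1$. The other timers get weight $b_{ij}=0$. A logic unit has value
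$$\varphi_i=\Big(\sum_{j\in\mathcal A}b_{ij}\varphi_j-\sum_{j\in\mathcal B}b_{ij}\varphi_j\Big)^+. \tag{7}$$
Call a function *available* if it has the form inside these parentheses, with arbitrary nonnegative weights. For available $F$, we can add a unit with value $\eta F^+$ for small $\eta>0$. Adding $\eta\varphi_j$ makes $-\varphi_j$ available for $j\in\mathcal A$. Adding $\eta(1-\varphi_j)$ makes $\varphi_j$ available for $j\in\mathcal B$. Hence any expression built from affine operations and positive parts can be made available.

A continuous piecewise linear function on a cube is a finite maximum of finite minima of affine functions (Ovchinnikov 2002), so this covers (6). We can thus arrange $\varphi_{o(j)}=\Phi_j/L$ for some $L\ge8$. Set $K=10L$.

We use the same circuit for all small $\delta$. Its nonzero weights are polynomials in $g_0,g_1$ with positive coefficients, so they stay bounded away from zero and infinity. The constants in Lemmas 3.1–3.4 are therefore uniform in $\delta$.

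Every $Y_i$ has slope at most $L$. Each $W_{E_k}$ has slope at most $\frac12$, so $Y_A$ and $Y_B$ always have slopes in $[0,3]$.

**Rates.** For Theorem 2.1, fix a large $\lambda$ and put $\nu=0$. Put $\nu_i=b-\frac14$ for the register of a parameter $b$, and $\nu_i=1$ for all other units. That register has $\epsilon_i=K-b$, so by (1) no service rate depends on $(\bar x,\bar p)$. After all rates are doubled, the adjustable arrival rates are $\theta=2\bar x-\frac12$ and $\alpha_k=2\bar p_k-\frac12$.

For Theorem 2.2, take $d=1$, fix $\lambda_0>4\max_i\sum_ja_{ij}$, and put
$$\lambda=\bar p\lambda_0,\qquad \nu=\bar p(D-\lambda_0),\qquad \nu_i=\bar p\Big(D_i-\lambda_0\Big(1+\sum_ja_{ij}\Big)\Big).$$
Here $D_i=DK+1$ for the register of $\bar p$, $D_i=D\epsilon_i$ for the other units, and $D$ is large enough to make all rates positive. Then $r=1+D\bar p$, while $\mu_i=Kr$ for that register and $\mu_i=\epsilon_ir$ otherwise. After all rates are divided by $r$, the service rates do not depend on $\bar p$. The arrival rates are proportional to $s=\bar p/(1+D\bar p)$, which is strictly increasing in $\bar p$.

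A change of time scale does not affect $\bar Q$. The remaining argument applies to both families.

### 3.3 The dynamics of one round

For a state with $W_B>0$, define its *scale*, controller state and *defect* by
$$M=(1-\gamma)W_B+2\sum_{k=0}^1\beta_k(W_{E_k}\wedge W_B),\qquad z=\big(1\wedge LW_{o(j)}/M\big)_j,$$
$$\Delta=R+W_A+\sum_kW_{H_k}+\sum_{i\in\mathcal A}G_i+\sum_{i\in\mathcal U}(W_i-W_B)^++\sum_j(LW_{o(j)}-1.6W_B)^+.$$
Thus $0.99W_B\le M\le3W_B$. The state is *ready* if $\Delta\le M^{1/3}$.

A *phase* of a clock $P$, begun with $W_P=\ell$, lasts until $W_P=G_P$ for the first time after $\ell/5$ time units. A *round* is a phase of $B$, ending at time $\tau$, followed by a phase of $A$, ending at time $\sigma$. We cut it off at time $3M$ if necessary.

The round is *quiet* if, on this horizon, $\operatorname{osc}(u)\le M^{0.01}(1+\sqrt u)$ for all $u$. By Poisson tail bounds, this fails with probability smaller than any power of $1/M$. Put $\xi=\sqrt M+\operatorname{osc}(3M)$. Doob's inequality gives $\mathsf E\xi\le C\sqrt M$, and $\xi=O(M^{0.51})$ in a quiet round.

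**Lemma 3.2.** *There is $\kappa_0>0$ with the following property. Consider a quiet round from a state with $M$ large and $\Delta\le\kappa_0M$, and put $e=\Delta+\xi$. Then $\sigma\asymp M$, and $|Q|\asymp M$ throughout. The final state, marked by primes, is ready and satisfies*
$$W_B'=M+O(e),\qquad M'=g(z)M+O(e),\qquad LW'_{o(j)}=M\Phi_j+O(e). \tag{8}$$
*Here $\Phi$ is evaluated at $z$, $(\hat x,\hat p)=(\bar x,\bar p)W_B/M$, $\zeta=0$ and $\chi=10W'_{T_1}/M$.*

**Proof.** *A single phase.* Let a phase of $P$ start at time $0$ with $W_P=\ell\asymp M$, while the other clock $P^*$ has content $O(e)$. Then $V_{P^*}\le O(e)$, and $X_P$ has slope at most $3$. By (4),
$$G_P(t)\le\max\{\ell-(K-3)t,\ 3t\}+O(e).$$
Thus (5) gives $W_P(t)=\ell-t+O(e)$ up to time $\ell/5$. By the definition of a phase, this continues until the phase ends.

Consequently $X_i=Y_i+O(e)$ in the group of $P^*$, and $W_{P^*}$ has slope at least $0$. In the group of $P$, every $X_i$ then has slope at most $-9L$, so
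$$V_i(t)=t\wedge W_i(0)+O(e).$$
In particular $G_P=O(e)$ after time $\ell/5$. The phase therefore lasts $\ell+O(e)$ and ends with $W_P=O(e)$.

*The phase of $B$.* By the preceding step, every $Y_i$ with $i\in\mathcal A$ has slope at least $0$. Up to $O(e)$, at time $\tau$ the group $\mathcal B$ is empty, $W_A=M$ and $W_{H_k}=h_kM$. To the same accuracy, the registers hold $(\bar x,\bar p)W_B(0)$ and $LW_{o(j)}(0)$.

*The phase of $A$.* Measure time and increments from $\tau$. Then $W_B$ ends at $M+O(e)$, and $W_{E_k}$ at $Mz_k/2+O(e)$.

Each $W_{S_k}$ has slope at most $\frac52$. Until time $0.9M$, therefore, $Y_{F_k}$ and $W_{F_k}$ have slopes in $[\frac18,1]$. On that interval it follows that $W_{T_k}=O(e)$ and $W_{S_k}=t/2+O(e)$. Afterwards, the slopes of $W_{F_k},W_{T_k},W_{S_k}$ are at most $\frac14,8,\frac52$. All three end below $0.93M+O(e)$.

For the logic units we use induction along their order. The sum $\sum_jb_{ij}V_j$ has slope in $[-\frac14,\frac14]$. So $Y_i$ has slope in $[\frac14,\frac34]$ before $M/2$ and in $[-\frac34,-\frac14]$ afterwards. Hence $W_i=Y_i^++O(e)$, and the final content is $M\varphi_i+O(e)$ by (7). This proves (8). The bounds on $|Q|$ follow as well, since $W_A+W_B\ge cM$.

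*Readiness.* For small $\kappa_0$, the last two sums in $\Delta'$ vanish by the bounds above. Return to the original time axis. By (3), $R=O(M^{0.02})$ after $\tau$. From then on, the errors in (2) over $[s,t]$ are
$$O\big(M^{0.3}+M^{-1/4}(t-s)\big).$$
Call slopes with this error *fine*. By (4), a reflected path $P$ whose input has fine slope at most $-b<0$ satisfies
$$P(t)\le(P(s)-b(t-s)/2)^++O(M^{0.3}). \tag{9}$$

On $[\tau+M/4,\sigma)$, regulator $A$ is nonempty, so $X_B$ has fine slope $1$. By (9), $W_B-G_B=O(M^{0.3})$ after $\tau+M/3$. Then $W_B$ has fine slope $1$, and (9) gives
$$G_i=O(M^{0.3})\quad\text{on }[\tau+M/2,\sigma],\qquad i\in\mathcal A. \tag{10}$$
A further application of (9) gives $W_{H_k}(\sigma)=O(M^{0.3})$. Since $W_A(\sigma)=G_A(\sigma)$, we obtain $\Delta'=O(M^{0.3})$. Q.E.D.

The units $F_k,T_k,S_k$ detect which of the timers $H_1,H_2$ empties first.

**Lemma 3.3.** *For a round from a ready state there are disjoint events, called heads and tails, each of probability $\frac12+O(M^{-0.1})$. On both, the round is quiet. On heads $\chi=1+o(1)$, and on tails $\chi=o(1)$, uniformly as $M\to\infty$.*

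**Proof.** We work on the quiet event. Put
$$l=M^{0.55},\qquad M^-=W_B(0),\qquad t_0=M^-+0.9M-l,\qquad t_k=t_0+W_{H_k}(t_0)\quad(k=1,2).$$
The errors in Lemma 3.2 are $o(l)$. Over intervals of length $O(l)$, the errors in (2) are $O(M^{1/3})$.

We first find the law of $t_1-t_2$. Since $X_{H_1}=X_{H_2}$, formula (4) gives $G_{H_1}(l)-G_{H_2}(l)=O(M^{1/3})$. Both gates are nonempty on $[l,M^-+l]$, so there the difference changes exactly as $\mathcal E_{H_1}-\mathcal E_{H_2}$ does.

On $[M^--l,M^-+l]$, the two regulator contents are reflections of paths whose increments agree up to $O(M^{1/3})$. They start at $o(l)$, and their inputs fall by at least $l/2$ in the first half of the interval. Their initial values therefore drop out of (4), and at time $M^-+l$ they differ by $O(M^{1/3})$. From then until $t_0$ both regulators are nonempty. Hence
$$t_1-t_2=(\mathcal E_{H_1}-\mathcal E_{H_2})\Big|_l^{M^-+l}+(\mathcal E'_{H_1}-\mathcal E'_{H_2})\Big|_{M^-+l}^{t_0}+O(M^{1/3}).$$

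The primitives in this expression belong to the stations of $H_1,H_2,B,E_0,E_1$. By flow balance and the paths found in Lemma 3.2, the relevant busy times at these endpoints are deterministic up to $O(l)$. Replacing them by deterministic values costs $O(M^{0.3})$.

Thus $t_1-t_2=Z+O(M^{1/3})$, where $Z$ is a bounded linear combination of independent centered Poisson variables with means $O(M)$. The type $H_1$ arrivals enter with coefficient one, so $\operatorname{Var}Z\asymp M$. Define heads by quietness and $t_2-t_1\ge M^{0.4}$, and tails symmetrically. The Berry–Esseen theorem gives the stated probabilities.

Now assume heads. By (10), on $[\tau+M/2,\sigma]$ the path $V_{H_k}$ has fine slope $1$ before $t_k$ and $0$ afterwards. Let $t_3$ be the first time in $[t_2,\sigma]$ at which $W_{S_1}=G_{S_1}$, or $\sigma$ if there is none.

The fine slope of $Y_{F_2}$ is at least $\frac34-\frac58=\frac18$ before $t_2$, and equals $\frac14$ on $[t_2,t_3]$. Apply (9) successively to $F_2,T_2,S_2$. On $[\tau+0.8M,t_3]$ we find that $W_{F_2}-G_{F_2}$ and $W_{T_2}$ are $O(M^{0.3})$, and that $W_{S_2}$ has fine slope $\frac12$. The same statements hold with index $1$ up to $t_1$.

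On $[t_1,t_3]$ it follows in turn that $W_{F_1}$, $W_{T_1}$ and $G_{S_1}$ have fine slopes $-\frac18$, $1$ and $-\frac32$. The gates of $F_1$ and $S_1$ cannot empty there, since they start with at least $0.11M$ and $0.44M$ jobs. So $W_{S_1}-G_{S_1}$ has fine slope at least $\frac12$. As $t_3-t_1\ge M^{0.4}$, it is positive at $t_3$, which forces $t_3=\sigma$.

Therefore $W_{T_1}(\sigma)=M/10+o(M)$ and $W_{T_2}(\sigma)=o(M)$. On tails the indices are exchanged. Q.E.D.

Arbitrary initial states are handled by a fluid limit argument, as in Dai (1995).

**Lemma 3.4.** *If $\gamma$ is small enough, there is a $C$ with the following property. Start from any state $q$ with $n=|q|$ large, and suppose that $\operatorname{osc}(Cn)\le n^{2/3}$ on $[0,Cn]$. By time $Cn$, the network visits either a state with $|Q|\le n/4$, or a state with $\Delta\le\kappa_0M$ and $n/C\le M\le Cn$.*

**Proof.** Consider first a fluid solution with initial total content at most one. Put $m=W_A+W_B$. In this proof, "bounded" means bounded independently of $\gamma$ and of the solution. Every content at time $t$ is at most $1+Lt$.

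First, we claim that $W_A$ vanishes within time $Cm(s)$ after any time $s$. Suppose both clocks have positive content. Where both of their regulators are nonempty, $\dot m=-2$. Almost everywhere that both regulators are empty, $\dot m=\dot X_A+\dot X_B$, and so $(K+1)\dot m\le4-2K$. Within time $m(s)$, therefore, either one clock is empty or exactly one clock $P$ has a nonempty regulator.

In the latter case, as long as this regulator is nonempty, the other regulator stays empty and the other clock's content does not decrease. So $\dot X_P\le3-K$, and $W_P-G_P$ increases while $G_P>0$. Hence $W_P$ falls to zero at unit speed. If it is $B$ that empties, the single phase argument of Lemma 3.2, with $e=0$, then empties $A$. This proves the claim.

Next, let $s_0$ be a bounded time with $W_A(s_0)=0$. Fix a small $\eta>0$ and a sufficiently long bounded interval $J$ starting at $s_0$. Suppose that $W_B<\eta$ at all zeros of $W_A$ in $J$. The claim then gives $m\le C\eta$ on $J$, so
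$$X_i(t)-X_i(s)\le CK\eta-(t-s)$$
there for every $i$. By (4) and (5), the total content is at most $\frac12$ at the end of $J$.

Otherwise, a round begins in $J$ with $W_A=0$ and $W_B\ge\eta$. Phases then alternate with $\dot m\ge-\gamma$, so $m\ge\eta/2$ for a time $\eta/(2\gamma)$. We show that some round begins with $\Delta=0$ within bounded time, and we fix $\gamma$ so that $\eta/(2\gamma)$ exceeds this bound.

Call a phase *passive* for the group of the falling clock and *active* for the other group. Gate contents grow at rate at most $L$ in active phases and drain at rate at least $9L$ in passive ones. A passive phase is at least $0.99$ times as long as the preceding active phase. So after bounded time, every gate starts each active phase empty.

By (5), $W_i$ then ends an active phase at the larger of two numbers. One is its initial value minus the length of the phase. The other is its *new content*, the value it would reach from zero with the same $X_i$. If the new content is always at most the length of the next phase, any surplus drains at unit speed. After bounded time, the unit then starts every active phase empty.

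The bounds in the proof of Lemma 3.2 give this successively for the timers, the $E_k$, the $F_k$, the $T_k$, the $S_k$, and the logic units in order. Each bound requires only that earlier units in this list start empty. The new content of every register is then at most $\frac32W_B$, with $W_B$ taken at the start of the round, and its surplus drains in the same way. This gives a round with $\Delta=0$.

Finally, by scaling and iteration, the level $\frac12$ may be replaced by any fixed positive level. In the queueing network, (3) gives $R=o(n)$ after time $O(n)$. Scale time and space by $n$ from that point. The slope bounds make the paths relatively compact, and continuity of (4) makes every limit a fluid solution. Since $M$ and $\Delta$ are continuous and homogeneous, a sequence of counterexamples would contradict the two alternatives just proved. Q.E.D.

### 3.4 Stability

We run the chain in stages, using fresh primitives for each stage. By the strong Markov property, this does not change its law.

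An *excursion* from a large state $q$ first waits, for at most $C|q|$ time units, for one of the alternatives in Lemma 3.4. It ends unless the second alternative is reached. In that case it performs rounds until one fails or the scale falls below a large constant $M_*$. The first round fails if it is not quiet. A later round fails if it is neither heads nor tails.

Let $q_0,q_1,\dots$ be the states after the third, fourth and later successful rounds. Their scales are $M_0\asymp|q|,M_1,\dots$. Call a state *alive* if $z_2>\frac12$, and *dead* otherwise. Equations (6) and (8) give the following description.

- At a dead state, $\phi=0$. All later states are dead, and from the next state on, the scale shrinks by a factor at most $1-\gamma/2$ per round.
- If the next state is alive, then $\phi\ge\frac14$, which forces $\psi(z_0)\in\{0,1\}$. Thus each living $q_k$ is either *climbing*, with $(z_0,z_1)=(1,0)$, or *reading*, with $(z_0,z_1)=(0,1)$. Its growth factor is $g_0$ or $g_1$, respectively. These equalities hold up to $O(M_k^{-0.49})$.
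- A living successor of a climbing state is climbing after heads and reading after tails. A reading state can have a living successor only after heads, and that successor is reading.

The scale grows geometrically along living states. Hence the errors in the growth factors and coin probabilities are summable, and they affect products only by constant factors.

Survival to $q_k$ allows at most one tail after $q_0$. Its probability is therefore at most $C(k+1)2^{-k}$, and $M_k\le C|q|g_1^k$ on this event. Since $1.42^{1.95}<2$,
$$\mathsf E\sum_kM_k^b\le C|q|^b\qquad(1\le b\le1.95).$$
A round from a ready state fails with probability $O(M^{-0.1})$. It has $|Q|=O(M)$ if quiet, and in any case $|Q|$ increases by at most a Poisson variable of mean $O(M)$. It follows that
$$\mathsf E|Q_{\rm end}|^{2.05}\le(|q|/4)^{2.05}+C|q|^{1.95},\qquad 
\mathsf E\int_{\rm excursion}(1+|Q|)^{1/2}dt\le C|q|^{3/2}. \tag{11}$$

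Fix a state $q^*$ with $W_B$ large and $W_{o(z_0)}=W_{o(z_2)}=\lfloor1.5W_B/L\rfloor$, with all these jobs in their first stage and no other jobs. This state is ready, has $z_0=z_2=1$, and can be reached from $0$ by arrivals alone.

From states with $|q|\ge|q^*|$ we perform an excursion, and from other states a single jump. A *cycle* starts at $0$ and ends when one of these moves ends at $0$.

**Proposition 3.5.** *The network is stable for all $(\bar x,\bar p)$, and each $\pi(q)$ is continuous in these parameters. The mean cycle length is of order one. The sum of $|q|^{2.05}$ over the starting states of the excursions in a cycle has bounded mean. With probability at least $c$, a cycle contains an excursion from $q^*$.*

**Proof.** By (11), an excursion at least halves $|q|^{2.05}$ in mean. From each of the finitely many smaller states, the network empties before the next arrival with probability at least $c$. Foster's drift argument therefore bounds the expected sum of $1+|q|^{2.05}$ over all moves until $0$ is reached. The second inequality in (11) now gives stability and the upper bound on the cycle length. The lower bound and the claim about $q^*$ hold because all rates are bounded and $\lambda\ge c$.

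The renewal reward formula gives $\sum_q|q|^{1/2}\pi(q)\le C$, so the stationary laws are tight. Along a convergent sequence of parameters, every limit law solves the limiting balance equations. Uniqueness of the stationary law gives continuity. Q.E.D.

### 3.5 The tail of the stationary distribution

Start from a reading state of scale $M$, and number it and its successors $0,1,\dots$. Let $\mathsf P^*$ be the law obtained by conditioning each round in turn on heads, until death. By Lemma 3.3, an event determined by the first $k$ rounds and implying that state $k$ is alive satisfies
$$\mathsf P(\cdot)\asymp2^{-k}\mathsf P^*(\cdot). \tag{12}$$

**Lemma 3.6.** *There is $\kappa\in(0,0.01]$, independent of $\delta$, such that for large $M$ and $i=1,2$,*
$$\mathsf P^*\big(\text{state $k$ is alive and has }u_i\le\tfrac12\big)\le C\exp\{-\kappa(k-\log_{\Lambda_i}\sqrt M)\}.$$

**Proof.** Let $U_k$ be $u_i$ times the scale at state $k$. At living states $M_k\asymp Mg_1^k$, and (8) gives
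$$U_{k+1}=\min\{M_k,\ g_1\Lambda_iU_k\}+O(\xi_k),\qquad \mathsf E^*(\xi_k\mid\text{past})\le C\sqrt{M_k}. \tag{13}$$
We first show that for every $C_3$ there is a $c_3>0$ such that, for large $M$,
$$\mathsf P^*(U_{k+1}\ge C_3\sqrt{M_k}\mid\text{past})\ge c_3. \tag{14}$$

Raise $\nu_{H_3}$ by $b/\sqrt{M_k}$ for this round, keeping the service rates fixed. This adds $bt/\sqrt{M_k}$ to $Y_{H_3}$. For large $M_k$, the proofs of Lemmas 3.2 and 3.3 apply with the same constants, except that now $\zeta=bW_B/M_k^{3/2}\ge b/(3\sqrt{M_k})$. For large fixed $b$, heads and $U_{k+1}\ge C_3\sqrt{M_k}$ therefore occur together with probability at least $\frac14$ under the new law. Quietness has probability tending to one under either centering.

The likelihood ratio on $[0,3M_k]$ has second moment $\exp(3b^2/\nu_{H_3})$. The Cauchy–Schwarz inequality gives (14).

Now perform successive trials. A trial begun at round $j$ fails at once if $U_{j+1}<C_3\sqrt{M_j}$. Otherwise it fails at the first $l\ge1$ with $\xi_{j+l}>C_22^l\sqrt{M_j}$. No trial fails after death, and a new trial begins in the round after each failure.

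By (13), failure at step $l\ge1$ has conditional probability at most $(C/C_2)(2/3)^l$. Choose $C_2$ so that these bounds sum to at most $\frac12$. Each trial then fails with probability at most $1-c_3/2$, and its duration on failure has a geometric tail. Hence the starting round $j$ of the last trial has an exponential moment, uniformly in $\delta$.

Since $g_1\Lambda_i\ge2.8$, we can choose $C_3$, depending on $C_2$, so that in the last trial (13) gives
$$U_{j+1+l}\ge(g_1\Lambda_i)^l\sqrt{M_j}$$
until the minimum in (13) is attained by $M_k$. From then on, $u_i=1/g_1+o(1)>\frac12$. Thus $u_i>\frac12$ at every living state with index at least $2j+\log_{\Lambda_i}\sqrt M+C$. Q.E.D.

Put $\kappa'=\kappa/(1+\log_2\Lambda)$, and fix $\delta$ so small that $\varrho^3\le e^{\kappa'}$. This completes the choice of the network. From now on, constants may depend on $\delta$.

A *block* consists of a load, zooms specifying a cube, and then tests in positions $n,\dots,n'$, where $n\le n'\le2n$. A *word* $\omega$ is a finite sequence of loads and blocks. Let $x_\omega$ encode $\omega$ followed by loads forever, and let $\bar Q_\omega(\bar p)$ be the corresponding mean. Superscripts $>m$ and $\le m$ restrict the sum defining $\bar Q$ according to $|q|$.

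**Proposition 3.7.** *There are constants $0<c_1\le1\le C_1$, and for each word $\omega$ a function $\eta_\omega(m)$ tending to zero, such that $\bar Q_\omega^{>m}\le\eta_\omega(m)$ for all $\bar p$. If $\omega'$ extends $\omega$ by loads and one block, with tests in positions $n,\dots,n'$, then*
$$\bar Q_{\omega'}^{>m}\le\eta_\omega(m)+C_1\varrho^{n'-2n}\mathbf 1_{\rm cube}.$$
*If $n$ is sufficiently large, depending on $m$, then also*
$$\bar Q_{\omega'}^{>m}\ge c_1\varrho^{n'-2n}\mathbf 1_{\rm core}.$$

**Proof.** *Upper bounds.* By Proposition 3.5, it suffices to bound $\mathsf E\int|Q|\mathbf 1\{|Q|>m\}\,dt$ over an excursion from $q$ by $|q|^{2.05}$ times an expression of the asserted form. Call a contribution *negligible* if it is $|q|^{2.05}o(1)$ as $m\to\infty$, uniformly in $q$, $\bar p$ and the word.

The stages before $q_0$ and the rounds that are not quiet are negligible, by Poisson moment bounds. Any other round contributes at most $CM^2\mathbf 1\{CM>m\}$. Dead states form a geometric sum, controlled by the last living state or by $q_0$. Climbing states are negligible because $g_0^2<2$.

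If reading begins at $q_0$ or $q_1$, apply (12) and Lemma 3.6 with $i=2$. Its contribution is at most
$$C|q|^{2.01}\sum_k(\varrho e^{-\kappa})^k\mathbf 1\{C|q|g_1^k>m\},$$
which is negligible.

It remains to treat reading that follows two climbing states. The probability that it begins at a scale $M\in[\Lambda^{2N},\Lambda^{2N+2})$, for an integer $N$, is at most $C(|q|\Lambda^{-2N})^{2+\delta}$. The last climbing state has $W_B/M=1/g_0+O(M^{-0.49})$. By (8), reading therefore starts with $w=(\bar x,\bar p,0)+O(M^{-0.49})$. At a living state $k\le5N$,
$$w=\Pi^k(\bar x,\bar p,0)+O(\Lambda^{k/6}M^{-0.49})=\Pi^k(\bar x,\bar p,0)+o(1). \tag{15}$$
Let $P_{N,k}$ be the supremum, over such starting states, of $\mathsf P^*(\text{state $k$ is alive})$. By (12), the remaining contribution is at most
$$C|q|^{2+\delta}\sum_{N,k}\varrho^{k-2N}P_{N,k}\,\mathbf 1\{C\Lambda^{2N}g_1^k>m\}. \tag{16}$$

Call a position *protected* if it is a test position of a block whose cube contains $\bar p$. For $k\ge1$, let $\bar k$ be the last unprotected position before $k$. Then $\bar k\ge k/2-2$.

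If $k\le5N$ and state $k$ is alive, then (6) and (15) force $u_1<\frac12$ at position $\bar k$. Hence
$$P_{N,k}\le C\min\{1,e^{-\kappa(\bar k-N)}\}.$$
For $k>5N$, this bound at $5N$ gives $P_{N,k}\le Ce^{-\kappa N}$. The second fuse gives $P_{N,k}\le Ce^{-\kappa(k-N\log_2\Lambda)}$. Together they yield $P_{N,k}\le Ce^{-\kappa'k}$.

The terms of the sum in (16) with $k>5N$, with $k=0$, or with $k-1$ unprotected are thus dominated by the summable array
$$C\varrho^{k-2N}\min\{1,e^{-\kappa'(k-N)}\}.$$
They are negligible. The other terms belong to blocks whose cubes contain $\bar p$. For a block with tests in positions $n,\dots,n'$, they are dominated by
$$C\sum_{k\le n'+1}\sum_N\varrho^{k-2N}\min\{1,e^{-\kappa(n-N)}\}\le C\varrho^{n'-2n}.$$
For the finitely many blocks of $\omega$, the indicator in (16) makes these sums tend to zero as $m\to\infty$, uniformly over extensions of $\omega$. This proves both upper bounds.

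*Lower bound.* Let $\bar p$ be in the core, and consider an excursion from $q^*$. Require heads until the scale exceeds $\Lambda^{2(n+b)}$, and then one tail, where $b$ is a large constant. This has probability at least $c\Lambda^{-2(n+b)(2+\delta)}$, and $\phi=1$ in all these rounds.

Reading starts at a scale $M\asymp\Lambda^{2(n+b)}$. Both fuses start at $O(\xi/M)$, where $\xi$ belongs to the preceding round. By (13) and Markov's inequality, $u_1\le\frac14$ at all living states up to position $n$, except with $\mathsf P^*$-probability $O(\Lambda^{-b})$, averaged over the starting state. Fix $b$ so that this probability is at most $\frac12$.

Up to position $2n$, quietness gives $u_2=O(2^{2n}M^{-0.49})=o(1)$. By (15), $v(w)=1-o(1)$ in positions $n,\dots,n'$. So $\phi$ remains equal to one, and state $n'$ is alive, with $\mathsf P^*$-probability at least $\frac12$.

A quiet round from that state has holding cost at least $cM^2g_1^{2n'}$. For large $n$, all of this cost is incurred while $|Q|>m$. By (12) and Proposition 3.5,
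$$\bar Q^{>m}_{\omega'}\ge cM^{-2-\delta}\,2^{-n'}M^2g_1^{2n'}\ge c_1\varrho^{n'-2n}.$$
Q.E.D.

### 3.6 Proof of Theorems 2.1 and 2.2

The traffic intensities are less than one by (1), and Proposition 3.5 gives stability. That proposition also shows that $\bar Q^{\le m}$ is uniformly continuous in $(\bar x,\bar p)$. Hence $\bar Q=\sup_m\bar Q^{\le m}$ is lower semicontinuous.

By Proposition 3.7, each $\bar Q_\omega$ is finite and continuous. Let $\bar Q_0=1+\max\bar Q_\emptyset$, where $\emptyset$ is the empty word. It remains to realize a lower semicontinuous $f\ge\bar Q_0$, viewed as a function of $\bar p$. We do this in three steps.

First, fix a word $\omega$, a cube, an integer $s\ge0$ and $\eta>0$. Choose $m$ with $\eta_\omega(m)\le\eta/3$. Append so many loads that no continuation changes $\bar Q^{\le m}$ by more than $\eta/3$. Then append a block for this cube, with $n$ large and $n'=2n-s$. Proposition 3.7 gives
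$$c_1\varrho^{-s}\mathbf 1_{\rm core}-\eta\le\bar Q_{\omega'}-\bar Q_\omega\le C_1\varrho^{-s}\mathbf 1_{\rm cube}+\eta. \tag{17}$$

Next, let $h:[\frac14,\frac34]^d\to(0,1]$ be continuous. Take the cubes of one size that meet this domain, so small that $h$ varies by a factor at most two on each. For each cube choose $s$ with
$$\varrho^{-1}2^{-d-2}\inf_{\rm cube}h\le C_1\varrho^{-s}\le2^{-d-2}\inf_{\rm cube}h.$$
Apply (17) to these cubes in turn, with sufficiently small $\eta$. The cores cover the domain, and each point lies in at most $2^d$ cubes. We obtain an extension $\omega'$ with
$$c_2h\le\bar Q_{\omega'}-\bar Q_\omega\le h/2, \tag{18}$$
where $c_2>0$ depends on neither $h$ nor $\omega$.

Finally, choose finite continuous functions $f_k\ge\bar Q_0$ increasing pointwise to $f$. Start with $\omega_1=\emptyset$, and suppose that $\bar Q_{\omega_k}<f_k$. Choose $m_k\ge k$ with $\eta_{\omega_k}(m_k)\le1/k$. Append enough loads that the code $\bar x$ of every continuation satisfies
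$$\big|\bar Q^{\le m_k}(\bar x,\bar p)-\bar Q_{\omega_k}(\bar p)\big|\le2/k\quad\text{for all }\bar p. \tag{19}$$
Then apply (18) with $h=1\wedge(f_k-\bar Q_{\omega_k})$ to obtain $\omega_{k+1}$. It satisfies $\bar Q_{\omega_k}<\bar Q_{\omega_{k+1}}<f_k\le f_{k+1}$, so the induction continues.

At a point where the increasing sequence $\bar Q_{\omega_k}$ has a finite limit, (18) forces $f_k-\bar Q_{\omega_k}\to0$. Where its limit is infinite, so is $f$. Thus $\bar Q_{\omega_k}\to f$ everywhere.

Let $\bar x$ encode the limiting infinite sequence of instructions. Monotone convergence and (19) give
$$\bar Q(\bar x,\bar p)=\lim_k\bar Q^{\le m_k}(\bar x,\bar p)=f(\bar p)$$
for every $\bar p$. The two choices of rates in Section 3.2 give the two theorems. Q.E.D.

## 4 Discussion and Concluding Remarks

The admission control paradox does not require a loss of stability. Above a fixed level, lower semicontinuity is the only restriction on the performance curves of the network in Theorem 2.1.

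No stable network of the type considered in Section 2 can avoid this restriction. If arrival vectors converge and the mean queue lengths stay bounded, then the stationary laws are tight and their limits solve the limiting balance equations. Fatou's lemma then gives lower semicontinuity.

Our network and the constant $\bar Q_0$ are large, and the exact identity requires an exact value of $\theta$. The corrections to the mean come from rare, long excursions. We have not determined the shape of the performance curve in Ye's four-station example. It would be interesting to know which curves are possible with few stations, or when the stationary distribution is required to have exponential tails.

## References

Baeumer, B. and Kresin, C. (2026). Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.

Cohen, J. E. and Kelly, F. P. (1990). A paradox of congestion in a queuing network. *J. Appl. Probab.* 27, 730–734.

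Dai, J. G. (1995). On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.* 5, 49–77.

Dai, J. G., Hasenbein, J. J. and Vande Vate, J. H. (1999). Stability of a three-station fluid network. *Queueing Systems* 33, 293–325.

Dumas, V. (1997). A multiclass network with non-linear, non-convex, non-monotonic stability conditions. *Queueing Systems* 25, 1–43.

Gamarnik, D. and Katz, D. (2009). On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Ann. Appl. Probab.* 19, 2008–2037.

Humes, C. (1994). A regulator stabilization technique: Kumar–Seidman revisited. *IEEE Trans. Automat. Control* 39, 191–196.

Kumar, P. R. and Seidman, T. I. (1990). Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. *IEEE Trans. Automat. Control* 35, 289–298.

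Leahu, H. and Mandjes, M. (2016). Stochastic monotonicity of Markovian multi-class queueing networks. arXiv:1609.01488.

Ovchinnikov, S. (2002). Max-min representation of piecewise linear functions. *Beiträge Algebra Geom.* 43, 297–302.

Rybko, A. N. and Stolyar, A. L. (1992). Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems Inform. Transmission* 28, 199–220.

Siegelmann, H. T. and Sontag, E. D. (1994). Analog computation via neural networks. *Theoret. Comput. Sci.* 131, 331–360.

Ye, H.-Q. (2006). A paradox for admission control of multiclass queueing network with differentiated service. arXiv:math/0610784.
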